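\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}\ }{\hfill\rule{4pt}{7pt}\medskip}
\newcommand{\U}{{\mathcal U}}
\newcommand{\lto}{\rightsquigarrow}

\begin{document}

\title{\Large Attaining Common Knowledge over a Finite Memoryless Medium:\\
Decidable for Two Processors, Undecidable for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}\quad
Halpern and Moses proved that messages whose loss may go unnoticed cannot create common knowledge. We ask which means of communication can. We consider synchronous, nonfaulty processors connected by a {\em finite memoryless medium}: a table that lists, for each tuple of symbols sent in a round, the tuples that may be received. For two processors we give an exact criterion, and show that if a private bit can be made common knowledge in some run, then two rounds suffice. The same criterion is exact for any number of processors over {\em fading\/} media, a class that includes independent noise at the receivers and all oblivious message adversaries. For general media no effective criterion exists. With three or more processors, it is undecidable whether a given medium can make a private bit common knowledge, or equivalently, whether it permits a coordinated attack with no possibility of error. With five or more, it is undecidable whether it permits binary consensus. Hence the number of rounds needed for these problems has no computable bound, and no sound effective proof system yields all of the true impossibility results about them.

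\section{Introduction}

Processors that act simultaneously must have common knowledge that they are acting. Halpern and Moses \cite{HM} established this connection, and used it to explain why the generals in Gray's coordinated attack problem \cite{Gray} can never attack. Their messengers may be lost without the sender noticing, and such communication cannot make a private fact common knowledge. Halpern and Moses called the act of making a fact common knowledge {\em fact publication}, and raised the problem of simulating a public announcement in a distributed system.

Their theorem identifies one kind of communication that cannot publish. A designer who is handed some other kind, such as a radio channel with interference or a bus that reports some of its errors, would like to know whether it can. One might expect a complete answer. Common knowledge is determined by the connected components of a graph, and the standard impossibility proofs all build a path in this graph by changing a run a little at a time. It is natural to hope that a general enough form of this argument works whenever publication is impossible.

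We settle this question for synchronous systems in which the processors do not fail and the medium is finite and has no memory. We first give a general form of the Halpern--Moses argument, as a greatest fixed point over sets of processors. We then show that, together with the evident requirement that information can reach everyone, it decides the question in two cases. The first is that of two processors and an arbitrary medium. The second is that of any number of processors and a {\em fading\/} medium, in which the shared noise does not depend on what is sent and each processor sees its own part of that noise.

Our main result is that the hope fails in general. For three processors it is undecidable whether a medium allows anything to be published. The proof turns the solvability of a two-processor task into the solvability of coordinated attack among three. A second construction shows that for five processors it is undecidable whether a medium allows ordinary binary consensus, with termination required in every run.

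The closest earlier work concerns message adversaries, which go back to Santoro and Widmayer \cite{SW}. An {\em oblivious\/} adversary chooses each round's communication graph from a fixed set. Coulouma, Godard, and Peters \cite{CGP} characterized the oblivious adversaries that allow consensus, and Paz et al.\ \cite{Paz} gave a decision procedure by iterated refinement. Our fixed point is modeled on that refinement. For general adversaries, consensus has been characterized in \cite{GP} for two processors, and topologically in \cite{NSW}. In information theory, the connected components of a set of possible outputs underlie the common information of G\'acs and K\"orner \cite{GKo} and the Byzantine consensus capacity of a one-way broadcast channel \cite{SNP}.

Related undecidability results are of two kinds. In those of Gafni and Koutsoupias \cite{GKu} and Herlihy and Rajsbaum \cite{HR}, the task varies with the instance. We borrow their use of contractible loops. In those of van der Meyden \cite{Mey} and Berwanger and van den Bogaard \cite{BB}, which concern common knowledge, the environment has a state that persists from round to round. Here the task is fixed and the environment remembers nothing. We know of no earlier undecidability result for coordinated attack or consensus under these conditions.

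Section~2 presents two examples, and Section~3 the model. Section~4 gives the general impossibility argument, and Section~5 its converses. Section~6 reduces two-processor tasks to coordinated attack. Section~7 derives undecidability, and Section~8 treats consensus. Section~9 concludes. Two of the proofs are given in appendices.

\section{Fires and fog}

Consider the following variant of the coordinated attack problem.

\begin{quote}
Two generals are camped on neighboring hills. They have no messengers, but on any night either of them may light a fire. On some nights fog fills the valley between them, and then both see only fog. Nobody can predict the fog, and it may never lift. Can they coordinate an attack?
\end{quote}

They can. If the first general wants to attack, he lights a fire every night, and both attack after the first clear night on which it burns. No signal is guaranteed to arrive, but the loss of a signal cannot be hidden from either general.

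Now take three generals, with a separate valley between each pair. Each general sees only the two valleys next to him. Any two of them can attain common knowledge, but the three together cannot. The last fire that was seen might have been hidden by fog without the third general noticing, and we can remove the signals one by one as in \cite{HM}.

These examples suggest that we should keep track of which sets of processors can be kept from noticing a change. We do so in Sections~4 and~5. Fog has a special property, however: it comes regardless of what the generals do. In another medium, whether everyone observes the same outcome might depend on whether their signals fit together. The generals would then face a preliminary problem, that of producing signals that fit. We shall see that this problem can be undecidable.

\section{A general model of a medium}

There are $n\ge2$ processors $p_1,\ldots,p_n$. A {\em medium\/} $W$ gives each processor a finite nonempty input alphabet and a finite output alphabet. It assigns to every tuple $x$ of inputs a nonempty set $W(x)$ of tuples of outputs. In each round every processor sends an input, the environment chooses some $y\in W(x)$, and $p_i$ receives $y_i$. A processor with a one-letter alphabet is said to send, or receive, nothing. Protocols are deterministic, and processors remember everything they receive.

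We describe the system at a given time by a {\em structure}, a finite set $P$ of $n$-tuples called {\em worlds}. The $i$th coordinate of a world is the local state of $p_i$. For each round, a protocol supplies functions $f_i$ from local states to inputs. The structure after the round is
$$P'=\{(u,y): u\in P,\ y\in W(f(u))\},$$
where $f$ acts coordinatewise and $(u,y)$ denotes the tuple whose $i$th coordinate is $(u_i,y_i)$. We call $(u,y)$ a {\em successor\/} of $u$, and speak of {\em descendants\/} after several rounds. Unless we say otherwise, $p_i$ starts with a private bit $b_i$, and the initial structure is $\{0,1\}^n$.

For tuples $u$ and $v$, let $[u,v]=\{i:u_i=v_i\}$. A set $R\subseteq P$ is {\em closed\/} if $u\in R$, $v\in P$, and $[u,v]\neq\emptyset$ imply $v\in R$. Thus every processor can tell whether the actual world lies in a given closed set. Under the complete-history interpretation of \cite{HM}, a fact is common knowledge at $u$ exactly if it holds throughout some closed set containing $u$.

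A {\em map\/} between structures is a tuple of functions on local states that takes worlds to worlds. The preimage of a closed set under a map is closed. In particular, common knowledge attained while ignoring part of one's history is still common knowledge.

We say that $p_s$ {\em can publish\/} over $W$ if, under some protocol, the fact $b_s=1$ is common knowledge at some time in some run. Although this asks for only one successful run, it captures what a designer needs.

\begin{proposition}\label{equiv}
The following are equivalent.
\begin{itemize}
\item[(a)] $p_s$ can publish over $W$.
\item[(b)] There is a protocol in which all processors attack whenever one does, and at the same time; nobody attacks if $b_s=0$; and an attack occurs in some run.
\item[(c)] Whenever outputs are drawn afresh in each round from fixed distributions with supports $W(x)$, there is a protocol in which all processors simultaneously decide on the value $b_s$, with probability one and in finite expected time. In no run is a decision wrong or not simultaneous.
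\end{itemize}
Moreover, if a fact about the initial bits that is false for some choice of bits ever becomes common knowledge, then some processor can publish.
\end{proposition}

\begin{proof}
For (c)$\Rightarrow$(b), attack on deciding 1. For (b)$\Rightarrow$(a), the worlds in which an attack occurs at a given time form a closed set.

For (a)$\Rightarrow$(c), fix a protocol of finite length, a nonempty closed set $R$ of its final worlds on which $b_s=1$, and the initial bits $\beta$ of a run ending in $R$. In a {\em trial for $\sigma$}, the processors run this protocol, with each $p_i\ne p_s$ using the bit $\beta_i$, and with $p_s$ using 1 exactly if $b_s=\sigma$. They alternate trials for 0 and 1, and decide $\sigma$ when a trial for $\sigma$ ends in $R$. A trial for the wrong value never does so, and a trial for the right value does so with a fixed positive probability.

For the last claim, some nonempty closed set contains descendants of only some of the initial worlds. Choose $\beta$ that has a descendant in it and $\beta'$ that does not, differing in a single coordinate $s$. Let each $p_i\neq p_s$ act as if its bit were $\beta_i$. Let $p_s$ use $\beta_s$ if $b_s=1$, and $\beta'_s$ otherwise. The preimage of the closed set is nonempty and closed, and $b_s=1$ holds on it.
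\end{proof}

\section{When common knowledge cannot be attained}

Let $\U$ be an upward closed family of nonempty subsets of $\{1,\ldots,n\}$ that contains the full set. Call tuples $u$ and $v$ {\em $\U$-adjacent\/} if $[u,v]\in\U$. This divides any set of tuples into {\em $\U$-components}. A union of $\U$-components is {\em $\U$-closed}.

Think of $\U$ as the family of groups that can be kept from noticing a change. We want the groups for which this can be kept up through one more round. Define $\Phi(\U)$ to consist of the sets $U$ with the following property:
\begin{quote}
for all inputs $x,x'$ with $U\subseteq[x,x']$, and for every $\U$-component $Q$ of $W(x)$, there are $y\in Q$ and $y'\in W(x')$ with $U\cap[y,y']\in\U$.
\end{quote}
The family $\Phi(\U)$ is upward closed, contains the full set, and is contained in $\U$. Let $\U_0$ consist of all nonempty sets, so that $\U_0$-closed means closed, and let $\U_{k+1}=\Phi(\U_k)$. The sequence reaches a fixed point $\U_\infty$ within $2^n$ steps. We call $W$ {\em opaque\/} if $\U_\infty$ contains every set of $n-1$ processors.

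\begin{theorem}\label{opaque}
No processor can publish over an opaque medium.
\end{theorem}

\begin{proof}
Write $\U$ for $\U_\infty$. Let $u$ and $v$ be $\U$-adjacent worlds, and let $(u,y^0)$ be a successor of $u$. The inputs $x$ at $u$ and $x'$ at $v$ agree on $U=[u,v]$, and $U\in\Phi(\U)$. So there are $y$ in the $\U$-component of $y^0$ in $W(x)$ and $y'\in W(x')$ with $U\cap[y,y']\in\U$. Then $(u,y^0)$ is in the $\U$-component of $(u,y)$, which is $\U$-adjacent to $(v,y')$.

By induction along a path, and then on the number of rounds, if $u$ and $v$ are in the same $\U$-component, then every descendant of $u$ is in the $\U$-component of a descendant of $v$. The initial structure is a single $\U$-component. Hence every nonempty closed set contains descendants of all initial worlds.
\end{proof}

For Gray's messengers, and for the three foggy valleys, each $W(x)$ is a single $\U_0$-component, and the outcome in which nothing gets through belongs to every $W(x)$. So $\Phi(\U_0)=\U_0$, and both media are opaque.

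\section{Attaining common knowledge}

There is a second, simpler obstacle to publication: the news may be unable to reach someone. Say that $p_j$ {\em influences\/} $p_i\neq p_j$ if there are inputs $x,x'$, differing only in coordinate $j$, under which the sets of possible outputs of $p_i$ are different. This defines a directed {\em influence graph}.

We call $W$ a {\em fading medium\/} if there are a set $\Omega$ of $n$-tuples, the {\em channel states}, and nonempty sets $W_i(x,\omega_i)$ such that
$$W(x)=\{((\omega_1,z_1),\ldots,(\omega_n,z_n)):\ \omega\in\Omega,\ z_i\in W_i(x,\omega_i)\mbox{ for all }i\}.$$
The channel state is chosen regardless of the inputs, each processor sees its own part of it, and any further noise is chosen separately for each receiver. An oblivious message adversary with a finite message alphabet is a fading medium, with $\omega_i$ the set of processors that $p_i$ hears from. So is every deterministic medium, and every medium whose receivers have independent noise.

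\begin{theorem}\label{criterion}
Suppose that $n=2$ or that $W$ is a fading medium. Then $p_s$ can publish over $W$ if and only if $W$ is not opaque and every processor is reachable from $p_s$ in the influence graph. If $n=2$ and $p_s$ can publish, it can do so in two rounds.
\end{theorem}

\begin{proof}
We begin with necessity. In view of Theorem~\ref{opaque}, suppose that the set $N$ of processors not reachable from $p_s$ is nonempty. Changing the input of a processor outside $N$ does not change the projection of $W(x)$ on $N$. For $n=2$ this is the definition of influence. For a fading medium it holds because none of the sets $W_i(x,\omega_i)$ with $i\in N$ and $\omega\in\Omega$ changes. By induction on rounds, every run can be matched by a run with $b_s=0$ in which the members of $N$ have the same histories. So they never know that $b_s=1$.

For sufficiency, we first show that if $W$ is not opaque then {\em some\/} processor $p_j$ can publish.

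Suppose that $n=2$. Then $\U_1\ne\U_0$, so $\{i\}\notin\U_1$ for some $i$. Let $j$ be the other index. There are $x,x'$ with $x_i=x'_i$, and a $\U_0$-component $Q$ of $W(x)$, such that $y_i\neq y'_i$ for all $y\in Q$ and $y'\in W(x')$. Let $p_i$ send $x_i$. Let $p_j$ send $x_j$ if $b_j=1$, and $x'_j$ otherwise. After this one round, the worlds with $b_j=1$ and output in $Q$ form a nonempty closed set.

Now suppose that $W$ is a fading medium. Let $m$ be the last index for which $\U_m$ contains all sets of size $n-1$. For some $j$, the complement of $\{j\}$ is not in $\U_{m+1}$, and so every member of $\U_{m+1}$ contains $j$. The initial worlds with $b_j=1$ therefore form a $\U_{m+1}$-closed set. It suffices to prove the following claim and apply it for $k=m,\ldots,0$.
\begin{quote}
Let $k\le m$, and let $R$ be a nonempty $\U_{k+1}$-closed subset of a structure $P$. Then some protocol starting from $P$ produces a nonempty $\U_k$-closed set $R'$ of descendants of $R$.
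\end{quote}
We devote one round to each pair $u\in R$, $v\in P\setminus R$. The set $U=[u,v]$ is not in $\Phi(\U_k)$. Choose $x$, $x'$, and $Q$ that witness this. In the round for $(u,v)$, processor $p_i$ sends $x_i$ if its local state in $P$ was $u_i$, and $x'_i$ otherwise. Since $x$ and $x'$ agree on $U$, the input is $x$ at descendants of $u$ and $x'$ at descendants of $v$.

Let $\Omega_Q$ be the set of channel states that occur in $Q$. Because $\U_k$ contains all sets of size $n-1$, we can change the $z_i$ one at a time without leaving $Q$. So $Q$ contains every member of $W(x)$ whose channel state is in $\Omega_Q$. Also, $\Omega_Q$ is $\U_k$-closed in $\Omega$, since in passing from $\omega$ to $\omega'$ we may keep $z_i$ for all $i\in[\omega,\omega']$.

Let $R'$ consist of the descendants of $R$ in which every round's channel state lies in that round's $\Omega_Q$. It is nonempty, since every channel state is possible under every input. Let $u'\in R'$ be $\U_k$-adjacent to $v'$, and let $u,v\in P$ be their ancestors. In each round their channel states are $\U_k$-adjacent, so those of $v'$ also lie in the sets $\Omega_Q$. Suppose that $v\notin R$. In the round for $(u,v)$, the two outputs were some $y\in Q$ and $y'\in W(x')$. Then $[u',v']\subseteq U\cap[y,y']\notin\U_k$, a contradiction. So $v'\in R'$, and the claim follows.

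It remains to get the news from $p_s$ to $p_j$. Let $p_s$ raise a flag if $b_s=1$, and pass the flag along a simple path in the influence graph, one edge per round. For an edge from $p_k$ to $p_i$, choose $x,x'$ differing only at $k$, and an output of $p_i$ that is possible under $x$ but not under $x'$. The processors send $x$ if $p_k$ has raised its flag and $x'$ otherwise, and $p_i$ raises its flag on seeing that output. The flag of $p_j$ is raised in some run, and only if $b_s=1$. Now $p_j$ publishes its flag in place of $b_j$, the others acting as if their bits were those of a successful run. For $n=2$ this takes at most two rounds in all.
\end{proof}

For fixed $n$, the criterion can be tested in time polynomial in the size of the table of $W$. Notice also what the proof gives for independent noise, where $\Omega$ has one element. The set $R'$ then contains all descendants of $R$, so everyone learns $b_j$ in every run. Over such a medium, something can be published only if some processor can broadcast with guaranteed delivery.

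\section{Coordinated attack with three generals}

We now show that three processors $A$, $B$, and $C$ may be able to publish only if $A$ and $B$ first solve a task of our choosing.

A {\em task\/} $T$ consists of a finite nonempty set $I\subseteq I_A\times I_B$ of input pairs, finite nonempty sets $O_A$ and $O_B$ of decisions, and a set $\Delta(e)\subseteq O_A\times O_B$ for each $e=(e_A,e_B)\in I$. We require that every pair in $I$ share a coordinate with some other pair in $I$. A two-processor medium $S$ {\em solves\/} $T$ if there is a protocol of finite length, starting from the structure $I$, in which the decisions at every final descendant of $e$ lie in $\Delta(e)$. Each processor's decision is a function of its final local state.

Two tuples are a {\em step\/} apart if they differ in at most one coordinate. A set is {\em step-connected\/} if any two of its members are joined by steps within it. We call $S$ {\em gentle\/} if every $S(x)$ is step-connected, contains a pair in which $A$ receives 0, and contains a pair in which $B$ receives 0.

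\begin{theorem}\label{reduction}
From a gentle medium $S$ and a task $T$, one can effectively construct a three-processor medium $W$ with the following properties. If $S$ solves $T$, then $C$ can publish over $W$. Otherwise no processor can publish over $W$.
\end{theorem}

The medium has three parts. A {\em dealer\/} hands out triples of symbols, some of which carry inputs of $T$. The medium $S$ lets $A$ and $B$ talk. A {\em referee\/} tosses a public coin if it is shown a valid triple. The difficulty is that the referee does not know what was dealt. The processors may lie to it, or use the three parts in an unintended order. We first design the triples so that lying does not help, in the manner of the rigid gadgets used for graph homomorphisms \cite{HN}.

Choose $\ell\ge2$ and distinct words $w_e\in\{A,B\}^\ell$ for $e\in I$. Build a graph $F$ with colored edges as follows.
\begin{itemize}
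\item Join two vertices $c^*$ and $c^\dagger$ by internally disjoint paths $\pi_e$ of length $\ell$, one for each $e\in I$. Starting from $c^*$, color the edges of $\pi_e$ with the letters of $w_e$. Let $c_e$ be the neighbor of $c^*$ on $\pi_e$.
\item Add vertices $c^\circ$ and $\bar c$. Join $c^\circ$ to $\bar c$, and to every vertex of the paths $\pi_e$, by paths of length $\ell$ with new interior vertices. We call these {\em spokes}. Their edges carry both colors.
\end{itemize}
Let $M=\{c^\circ\}\cup\{c_e:e\in I\}$, and let $F^+$ be $F$ with all pairs in $M$ made adjacent. We need two facts about $F^+$.
\begin{itemize}
\item[F1.] The vertex $\bar c$ is at distance greater than $\ell$ from $c^*$ and from $c^\dagger$.
\item[F2.] The distance from $c^*$ to $c^\dagger$ is $\ell$, and the only shortest paths are the $\pi_e$.
\end{itemize}
F1 holds because a path from $\bar c$ must first cross a whole spoke to $c^\circ$. For F2, a simple path from $c^*$ to $c^\dagger$ that enters a spoke has more than $\ell$ edges. Give each vertex of $\pi_e$ a level equal to its position on $\pi_e$, and give $c^\circ$ level 1. The added edges do not change the level, so a path that climbs from level 0 to level $\ell$ in $\ell$ edges cannot use them.

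The vertices of $F$ are the symbols of $C$. We also introduce new symbols for $A$ and $B$. For a vertex $c$, let $A(c)$ contain a symbol $a_\varepsilon$ for each edge $\varepsilon$ of $F$ at $c$ that carries the color $A$. Define $B(c)$ likewise, with symbols $b_\varepsilon$. Add a further symbol $a^*$ to $A(c^\dagger)$, and a further symbol $\bar a$ to $A(\bar c)$. The {\em frame triples\/} are the triples $(a,b,c)$ with $a\in A(c)$ and $b\in B(c)$. Define
\begin{align*}
Z&=\{\mbox{frame triples}\}\ \cup\ \{(e_A,e_B,c_e):e\in I\}\\
&\qquad\cup\ \big((A(c^\circ)\cup I_A)\times(B(c^\circ)\cup I_B)\times\{c^\circ\}\big),\\
V&=\{\mbox{frame triples}\}\ \cup\ \{(o,o',c_e):e\in I,\ (o,o')\in\Delta(e)\}\\
&\qquad\cup\ \big((A(c^\circ)\cup O_A)\times(B(c^\circ)\cup O_B)\times\{c^\circ\}\big).
\end{align*}
The dealer will hand out triples of $Z$, and $V$ is the set of valid triples. Finally, take one more new symbol $b^*$, and let
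$$\kappa=(a^*,b^*,c^*),\qquad \Lambda=\{\kappa,\ (\bar a,b^*,c^*),\ (a^*,b^*,\bar c)\}.$$
(The two triples other than $\kappa$ are needed only for consensus.) No triple of $\Lambda$ is a step from a triple of $V$. This is because $b^*$ does not occur in $V$, while $a^*$ occurs there only with $c^\dagger$, and $\bar a$ only with $\bar c$.

The set $Z$ is step-connected. For each $c$, the frame triples ending in $c$ form a product set, as do all the triples ending in $c^\circ$. A spoke edge $\varepsilon=cc'$ gives a step from $(a_\varepsilon,b_\varepsilon,c)$ to $(a_\varepsilon,b_\varepsilon,c')$. And $(e_A,e_B,c_e)$ is a step from $(e_A,e_B,c^\circ)$.

By a {\em round of $S$} we mean a round in which $A$ and $B$ use $S$ and nobody else receives anything.

\begin{lemma}\label{gentle}
In a round of a gentle medium $S$, the successors of each world form a step-connected set, and worlds a step apart have successors a step apart.
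\end{lemma}

\begin{proof}
The first claim is part of the definition. If two worlds differ only for $B$, choose at both an output in which $A$ receives 0, and symmetrically if they differ only for $A$. If they differ for another processor, choose the same output at both.
\end{proof}

A {\em refinement\/} is a structure $Z'$ obtained from $Z$ by zero or more rounds of $S$, under any protocol. We identify the local states of $C$ in $Z'$ with the vertices of $F$. By Lemma~\ref{gentle}, $Z'$ is step-connected, and so is the set of descendants of each triple. For a symbol $a$ of $A$ or $B$, write $\langle a\rangle$ for the local state consisting of $a$ followed by outputs that are all 0. Every triple that contains $a$ has a descendant that contains $\langle a\rangle$.

The next lemma says that fixing what is shown to the referee in just two local states is enough to force a solution of the task.

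\begin{lemma}\label{rigid}
Suppose that $Z'$ is a refinement and $f:Z'\to V$ is a map with $(f(\langle a^*\rangle),b^*,f(c^*))\in\Lambda$. Then $S$ solves $T$.
\end{lemma}

\begin{proof}
Let $\varepsilon=cc'$ be an edge of color $A$. The local state $\langle a_\varepsilon\rangle$ occurs in $Z'$ with both $c$ and $c'$, so its image occurs in $V$ with both $f(c)$ and $f(c')$. Hence $f(c)$ and $f(c')$ are equal, or both lie in $M$, or they are joined in $F$ by an edge carrying the color $A$. The same holds for the color $B$. So $f$ takes $\pi_e$ to a walk in $F^+$ with at most $\ell$ edges.

Since $\langle a^*\rangle$ occurs with $c^\dagger$, the hypothesis implies that $(f(c^*),f(c^\dagger))$ is one of $(c^*,c^\dagger)$, $(c^*,\bar c)$, and $(\bar c,c^\dagger)$. F1 excludes the last two. By F2, the walk is one of the paths $\pi_{e'}$. Consecutive vertices of $\pi_{e'}$ are distinct and are not both in $M$, so the colors are preserved. Thus $w_{e'}=w_e$, and $f(c_e)=c_e$ for every $e$.

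The triples of $V$ that end in $c_e$ are of two kinds: frame triples, and triples coming from $\Delta(e)$. Triples of different kinds differ in both of their first two coordinates. The descendants of $(e_A,e_B,c_e)$ are step-connected, so their images are all of one kind.

Now $e$ shares a coordinate, say $e_A$, with some $e'\neq e$. Then $f(\langle e_A\rangle)$ occurs in $V$ with both $c_e$ and $c_{e'}$. These are not adjacent in $F$, so $f(\langle e_A\rangle)\in O_A$. The images therefore all come from $\Delta(e)$. The protocol that produced $Z'$, with decisions given by $f$, solves $T$.
\end{proof}

We can now define the two remaining parts of the medium.
\begin{itemize}
\item {\em The dealer.} Processor $C$ sends a bit, and the others send nothing. If the bit is 0, the output is $\kappa$. If it is 1, the output is any member of $Z\cup\{\kappa\}$.
\item {\em The referee.} Each processor sends one of its symbols occurring in $V\cup\Lambda$. There are three types of input. An input in $V$ is {\em valid}, and its possible outputs are $000$ and $111$. An input in $\Lambda$ is {\em forced}, and its only output is $000$. Any other input is {\em free}, and all of $\{0,1\}^3$ is possible.
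\end{itemize}
The medium $W$ is the {\em product\/} of the dealer, $S$, and the referee: in each round the three are used side by side, and their outputs are chosen independently. A round of $W$ amounts to three successive rounds, one of each factor. Conversely, the processors can use one factor alone, by sending fixed inputs to the others and ignoring their outputs.

To handle arbitrary protocols, we need a kind of connection between worlds that no factor can destroy. A {\em gate\/} in a structure $P$ consists of a refinement $Z'$, a map $h:Z'\to P$, and a world $v\in P$, its {\em exit}, such that
$$v_A=h(\langle a^*\rangle)\qquad\mbox{and}\qquad v_C=h(c^*).$$
Let $\lto$ be the least transitive relation on $P$ such that $u\lto v$ whenever $u$ and $v$ are a step apart, and whenever $u\in h(Z')$ for a gate with exit $v$. The set $h(Z')$ is step-connected and shares a local state with the exit. So if $u\lto v$, every closed set that contains $u$ contains $v$. Maps take steps to steps and gates to gates, and hence preserve $\lto$.

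\begin{lemma}\label{lift}
Suppose that $S$ does not solve $T$. If $u\lto v$ in $P$, then after a round of any one factor, for every successor $u'$ of $u$ there is a successor $v'$ of $v$ with $u'\lto v'$.
\end{lemma}

\begin{proof}
It suffices to treat a single step or a single gate. Let $f$ give the inputs in the round.

{\em The dealer.} The output $\kappa$ is always possible, so $w\mapsto(w,\kappa)$ is a map, and $(u,\kappa)\lto(v,\kappa)$. Every other successor of $u$ lies in the image of the map $z\mapsto(u,z)$ on $Z$. This map is a gate with exit $(u,\kappa)$.

{\em The medium $S$.} Steps are covered by Lemma~\ref{gentle}. Given a gate $h:Z'\to P$, refine $Z'$ by one more round, with inputs $f\circ h$. Then $(z,y)\mapsto(h(z),y)$ is a map whose image contains every successor of $u$. It is a gate, and as its exit we may take any successor of $v$ in which $A$ receives 0.

{\em The referee.} Give each world the type of its input. Write $(w,\sigma)$ for the successor of $w$ in which everyone receives the bit $\sigma$, when this exists. We use two properties.
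\begin{itemize}
\item[R1.] Two worlds that are a step apart and are not free have the same type.
\item[R2.] For each gate there is a bit $\sigma$ such that $(w,\sigma)$ exists for all $w\in h(Z')\cup\{v\}$.
\end{itemize}
We checked R1 when we defined $\Lambda$, and R2 holds with $\sigma=0$.

Consider a step from $u$ to $v$. If $u$ is not free, then by R1 every output possible at $u$ is possible at $v$, and we use the same one. If $u$ is free, we first change its output, one coordinate at a time, to one that is possible at $v$.

Now consider a gate. For any $\sigma$ as in R2, the map $h_\sigma(z)=(h(z),\sigma)$ is a gate with exit $(v,\sigma)$. So it suffices to get from $u'$ into the image of such an $h_\sigma$. Since $h(Z')$ is step-connected, R1 leaves three cases.
\begin{enumerate}
\item Some $w\in h(Z')$ is free. Applying the case of steps repeatedly, we have $u'\lto w'$ for a successor $w'$ of $w$. Changing outputs one at a time gives $w'\lto(w,\sigma)$.
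\item All worlds of $h(Z')$ are forced. Then $u$ has only one successor, so $u'=(u,\sigma)$.
\item All worlds of $h(Z')$ are valid. Then $f\circ h$ maps $Z'$ to $V$. By Lemma~\ref{rigid}, the exit $v$ is not forced. So R2 holds for both values of $\sigma$, and $u'=(u,\sigma)$ for one of them.
\end{enumerate}
In each case $u'\lto(v,\sigma)$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{reduction}:}\
Suppose that $S$ does not solve $T$. The initial structure is step-connected. By Lemma~\ref{lift} and induction, under any protocol and at any time, every world is related by $\lto$ to a descendant of each initial world. So no processor can publish.

Suppose that $S$ solves $T$. First $C$ sends its bit to the dealer. Then $A$ and $B$ run the protocol for $T$, taking their dealt symbols as inputs. We extend this protocol and its decisions arbitrarily to histories that it does not anticipate. Finally, a processor that was dealt a symbol of $I_A$ or $I_B$ sends the referee its decision, and any other processor sends the symbol it was dealt.

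If the dealt triple was in $Z$, the referee's input is in $V$. If the dealt triple was $\kappa$, the input is $\kappa$. So all three processors always receive the same bit from the referee. They receive 1 in some run, and only if $C$'s bit is 1. Attacking on 1 satisfies Proposition~\ref{equiv}(b).\hfill\rule{4pt}{7pt}

\section{Undecidability}

To apply Theorem~\ref{reduction}, we need a gentle medium over which it is undecidable whether two processors can solve a task. A small fixed one will do. In the medium $H$, the inputs are residues modulo 3, and the outputs are integers between $-3$ and $3$. Let $d\in\{0,1,2\}$ be the residue of $x_A-x_B$. If $d=2$, every pair of outputs is possible. Otherwise $A$ and $B$ may receive any $s$ and $t$ such that
$$2d+s-t\in\{0,1\}.$$

Suppose that $A$ and $B$ hold integers with $m_A-m_B\in\{0,1\}$ and send their residues. Then $2m_A+s$ and $2m_B+t$ stand in the same relation. In effect, the processors have halved the distance between their values. (Small residues are also used for approximate agreement with bounded registers; see \cite{TK}.)

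\begin{proposition}\label{halving}
The medium $H$ is gentle, and the halting problem is many-one reducible to the problem of whether $H$ solves a given task.
\end{proposition}

The proof is in Appendix~A. The idea is that repeated halving lets the processors approximate any continuous map on a square, while no use of $H$ can tear the square.

\begin{theorem}\label{main}
For every fixed $n\ge3$, it is undecidable whether some processor can publish over a given $n$-processor medium. The problem is complete for the recursively enumerable sets, and so is the problem of whether a specified processor can publish.
\end{theorem}

\begin{proof}
There are finitely many protocols of each length, and each yields a finite structure. So both problems are recursively enumerable. For $n=3$, hardness follows from Theorem~\ref{reduction} and Proposition~\ref{halving}.

For $n>3$, add processors that send nothing and receive a copy of $C$'s output from the referee. If $H$ solves the task, they can join the attack. Suppose that it does not. The bits of the new processors never become known to $A$. The bits of $A$, $B$, and $C$ do not become common knowledge even among these three, whose histories are unaffected by the addition.
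\end{proof}

\begin{corollary}\label{cor}
For three-processor media:
\begin{itemize}
\item[(a)] No computable function of $W$ bounds the number of rounds needed to publish over $W$, when publication is possible.
\item[(b)] For every sound proof system whose theorems are recursively enumerable, there is a medium over which coordinated attack is impossible, although the system does not prove this.
\item[(c)] There are two media such that no processor can publish over either one, but some processor can publish over their product.
\end{itemize}
\end{corollary}

\begin{proof}
A computable bound would let us decide publication by exhaustive search. A proof system with no exception would make the complement of the problem recursively enumerable. This gives (a) and (b).

For (c), the {\em silent\/} medium, whose only output is $(0,0)$, is gentle. It is decidable whether it solves a given task, and every task that it solves is solved by $H$. By Proposition~\ref{halving}, some task $T$ is solved by $H$ but not by the silent medium. Theorem~\ref{reduction}, applied to the silent medium, shows that nobody can publish over the product of the dealer and the referee for $T$. Nobody can publish over $H$, which leaves $C$ isolated. Over the product of these two media, $C$ can publish.
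\end{proof}

\section{Guaranteed agreement}

Publication needs to succeed only in some run. In {\em binary consensus}, every processor must decide in every run, all must decide on the same bit, and that bit must be someone's initial bit. Since media are finite, K\"onig's lemma gives a time by which a correct protocol has decided in all runs. The decision is then common knowledge. Under oblivious message adversaries, solvability of consensus is decidable \cite{CGP,Paz}. This does not extend to all memoryless media.

\begin{theorem}\label{consensus}
For every fixed $n\ge5$, the problem of whether binary consensus is solvable over a given $n$-processor medium is undecidable, and is complete for the recursively enumerable sets.
\end{theorem}

The analogues of Corollary~\ref{cor}(a) and~(b) follow as before. The dealer of Section~6 will not serve here, since it may hand out $\kappa$ forever. In Appendix~B we remove this option, and use two further processors to keep the gates intact.

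\section{Conclusions}

We asked which finite memoryless media can create common knowledge. For two processors, and for fading media, the argument of Halpern and Moses extends to a complete answer. For three processors and general media, no effective method of proof is complete. Common knowledge in a given structure is only a matter of connectivity, but whether some protocol can disconnect the structure may depend on the word problem for a group.

The media in our undecidability proofs are artificial, and their alphabets grow with the instance. It would be useful to find natural classes, larger than the fading media, for which publication remains decidable. We have not settled consensus for two, three, or four processors. Finally, our results concern coordination that is exactly simultaneous and never errs. They do not address protocols with a small probability of error \cite{VL}, or the relaxations of simultaneity studied in \cite{HM,GM}.

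\section*{Appendix A}

Here we prove Proposition~\ref{halving}. We regard a set of pairs, and in particular a two-processor structure, as a bipartite graph whose edges are the pairs.

For $d=2$, the graph $H(x)$ is complete bipartite. For $d\in\{0,1\}$, the integer solutions of $2d+s-t\in\{0,1\}$ form an infinite path along which $s$ and $t$ are monotone. So $H(x)$ is a finite path. It contains $(0,2d)$ and $(-2d,0)$. Hence $H$ is gentle.

For a bipartite graph $G$, let $\widehat G$ be the space obtained by attaching a disk along every 4-cycle. Every closed walk of length 4 is contractible in $\widehat G$.

\begin{lemma}\label{tear}
Let $G'$ result from $G$ by a round of $H$, with any choice of inputs. For an edge $e$ of $G$, let $G'_e$ be the subgraph formed by its successors. There is a continuous map $\widehat G\to\widehat{G'}$ that takes each vertex $v$ to $(v,0)$, and each edge $e$ into $G'_e$.
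\end{lemma}

\begin{proof}
Each $G'_e$ is a path or a complete bipartite graph. So two walks in $G'_e$ with the same ends are homotopic in $\widehat{G'}$. Map each edge $e=ab$ to a walk in $G'_e$ from $(a,0)$ to $(b,0)$. We must show that the image of every 4-cycle is contractible.

Let $v$ be an end of $e$, and let $-2\le s\le1$. Then $(v,s)$ and $(v,s+1)$ have a common neighbor in $G'_e$. This is clear if $d=2$. Otherwise give the other end the output $s+2d$ if $v$ belongs to $A$, and $s+1-2d$ if $v$ belongs to $B$. These values lie between $-3$ and $3$. For two edges at $v$, the resulting walks from $(v,s)$ to $(v,s+1)$ together form a closed walk of length 4, so they are homotopic. It follows that for $|s|\le2$, the homotopy class $\tau(v,s)$ of a walk in $G'_e$ from $(v,0)$ to $(v,s)$ does not depend on the edge $e$ at $v$.

Now let $aba'b'$ be a 4-cycle, with $a$ and $a'$ belonging to $A$. Call an edge {\em tight\/} if its value $d$ is not 2. We claim that there are numbers $m(v)\in\{-1,0,1\}$ such that, on each tight edge of the cycle, $m$ at $A$'s end minus $m$ at $B$'s end equals $d$. If some edge of the cycle is not tight, name the vertices so that $ab'$ is not tight. Replace $d$ by 0 on edges that are not tight, and put
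$$m(b)=0,\quad m(a)=d_{ab},\quad m(a')=d_{a'b},\quad m(b')=d_{a'b}-d_{a'b'}.$$
This handles every edge except $ab'$. If $ab'$ is tight, then all four edges are. The sums $d_{ab}+d_{a'b'}$ and $d_{ab'}+d_{a'b}$ are then congruent modulo 3 and lie in $\{0,1,2\}$. So they are equal, and $m(a)-m(b')=d_{ab'}$. This proves the claim.

Put $s_v=-2m(v)$. On a tight edge, $2d$ plus $A$'s output minus $B$'s output is then 0. So the four vertices $(v,s_v)$ form a 4-cycle in $G'$. The image of each edge $vw$ of the original cycle is homotopic to $\tau(v,s_v)$, followed by the edge from $(v,s_v)$ to $(w,s_w)$, followed by the reverse of $\tau(w,s_w)$. The image of the cycle is thus conjugate to a 4-cycle of $G'$, and is contractible.
\end{proof}

We use the theorem of Novikov and Boone \cite{Nov,Boo} in the following form: the halting problem is many-one reducible to the problem of whether a given word is trivial in a given finitely presented group. Triangulating the presentation complex turns this into the problem of whether a closed edge path in a finite simplicial complex is contractible. We may glue one boundary of a triangulated annulus along the path, and give the other boundary four edges. This does not change the homotopy type. So we may assume that we are given a finite complex $L$ and a loop through four distinct vertices $\lambda_1,\ldots,\lambda_4$, with edges $L_j=\{\lambda_j,\lambda_{j+1}\}$ (indices modulo 4).

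Let $\Sigma_1,\ldots,\Sigma_4$ be the sides of the square $[0,7]^2$, in cyclic order. Define a task as follows. The input pairs are the $(\alpha,\beta)$ with $\alpha,\beta\in\{0,\ldots,7\}^2$ and $\alpha-\beta\in\{0,1\}^2$. Each shares a coordinate with another. Processor $A$ must decide on a vertex $\mu$ of $L$, and $B$ on a simplex $\theta$ of $L$, so that
$$\mu\in\theta,\qquad\mbox{and}\qquad\theta\subseteq L_j\ \mbox{ whenever }\beta\in\Sigma_j.$$
We show that $H$ solves this task exactly if the loop is contractible.

Suppose that it is contractible. There is then a continuous map $g$ from $[3,4]^2$ to $L$ that takes the $j$th side into $L_j$. Extend $g$ to the plane by first moving each point to the nearest point of $[3,4]^2$. The extension is uniformly continuous, and it takes every point within distance 3 of $\Sigma_j$, in the maximum norm, into $L_j$.

The processors use $H$ for $q$ rounds on each coordinate of their inputs, as described in Section~7, and divide the resulting integers by $2^q$. They obtain points $\xi_A$ and $\xi_B$ within $2^{-q}$ of each other. Each point is within $3(\frac12+\cdots+\frac1{2^q})<3$ of the processor's input. Processor $A$ decides on a vertex with the largest barycentric coordinate in $g(\xi_A)$. Processor $B$ decides on the smallest simplex containing $g(\xi_B)$, which lies in $L_j$ if $\beta\in\Sigma_j$. The coordinate chosen by $A$ is at least the reciprocal of the number of vertices of $L$. If $q$ is large enough, it is therefore positive at $g(\xi_B)$ too, and so $\mu\in\theta$.

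Conversely, suppose that a protocol solves the task, with final structure $G$. Map each local state of $A$ to its decision, each local state of $B$ to the barycenter of its decision, and each edge to a line segment. On a 4-cycle with decisions $\mu,\theta,\mu',\theta'$, both $\mu$ and $\mu'$ lie in $\theta\cap\theta'$. Both halves of the image are then homotopic to the segment from $\mu$ to $\mu'$. So the map extends to $\widehat G$. Composing it with the maps of Lemma~\ref{tear}, one for each round, gives a continuous map $\psi:\widehat I\to L$. It takes every edge $(\alpha,\beta)$ with $\beta\in\Sigma_j$ into $L_j$.

For neighboring grid points $\beta$ and $\beta'$, viewed as inputs of $B$, take the walk of length 2 in $I$ through the input $\max(\beta,\beta')$ of $A$. The four corners of a unit square are all adjacent to one input of $A$, namely the upper right corner. Each of the four walks along its sides is homotopic to a walk through this vertex, so the walk around the unit square is contractible in $\widehat I$. Hence so is the walk $\gamma$ around the boundary of $[0,7]^2$.

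The image $\psi(\gamma)$ is therefore contractible. It consists of four paths, the $j$th of which lies in $L_j$ and runs from $\lambda_j$ to $\lambda_{j+1}$. So it is homotopic to the given loop. This completes the proof of Proposition~\ref{halving}.\hfill\rule{4pt}{7pt}

\section*{Appendix B}

Here we prove Theorem~\ref{consensus}. The problem is recursively enumerable, since a correct protocol decides within a bounded time. Given a gentle $S$ and a task $T$, we construct a medium for processors $A,B,C,D,E$ over which consensus is solvable exactly if $S$ solves $T$. Proposition~\ref{halving} then gives the theorem for $n=5$.

We keep $Z$, $V$, and $\Lambda$ from Section~6. The medium is the product of $S$ with the following two factors.
\begin{itemize}
\item {\em The dealer.} Only $D$ and $E$ send, and each sends a bit. Only $A$, $B$, and $C$ receive. They receive any triple of $\Lambda$ if $x_D=x_E$, and any triple of $Z$ otherwise.
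\item {\em The referee.} Processors $A$, $B$, and $C$ send symbols as before, $D$ and $E$ send bits, and all five receive bits. The input is {\em valid\/} if $(x_A,x_B,x_C)\in V$ and $x_D\ne x_E$; then all receive 0 or all receive 1. It is {\em forced to $\sigma$} if $(x_A,x_B,x_C)\in\Lambda$ and $x_D=x_E=\sigma$; then all receive $\sigma$. Any other input is {\em free}, and all of $\{0,1\}^5$ is possible. There are now four types of input.
\end{itemize}

Suppose that $S$ solves $T$. Processors $D$ and $E$ send their initial bits to the dealer, and later to the referee. The others behave as in the proof of Theorem~\ref{reduction} once they have been dealt their symbols. Everyone decides on the referee's output. If the bits of $D$ and $E$ are both $\sigma$, the referee's input is forced to $\sigma$. If they differ, the input is valid, and either common output is a correct decision.

Now suppose that $S$ does not solve $T$. Define gates as before, with $h$ acting on the local states of $A$, $B$, and $C$, and with two additional requirements:
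\begin{itemize}
\item the local states of $D$ and $E$ are constant on $h(Z')$; and
\item the exit agrees with $h(Z')$ on the local state of at least one of $D$ and $E$.
\end{itemize}
We claim that Lemma~\ref{lift} still holds. For $S$, the proof is unchanged.

For the referee, it is enough to check R1 and R2, since the gates $h_\sigma$ inherit the new requirements. Inputs forced to different bits differ for both $D$ and $E$. A forced input and a valid one differ for $B$, and for one of $D$ and $E$. This gives R1. One of $D$ and $E$ sends the same bit $\sigma$ throughout $h(Z')\cup\{v\}$, so no world there is forced to $1-\sigma$. This gives R2.

For the dealer, we use the following fact. For any $J,J'\in\{Z,\Lambda\}$, there are a map $g:Z\to J$ and a triple $y'\in J'$ such that
$$y'_A=g(a^*)\qquad\mbox{and}\qquad y'_C=g(c^*).$$
If $J=J'$, take $g$ constant. If $J=Z$ and $J'=\Lambda$, take the identity and $y'=\kappa$. If $J=\Lambda$ and $J'=Z$, define $g$ as follows. It sends $a^*$ to $\bar a$ and the other symbols of $A$ to $a^*$. It sends all symbols of $B$ to $b^*$. It sends $c^*$ to $\bar c$ and the other symbols of $C$ to $c^*$. No triple of $Z$ contains both $a^*$ and $c^*$, so $g$ maps into $\Lambda$. For $y'$ take a frame triple containing $\bar a$ and $\bar c$.

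Consider a gate $h:Z'\to P$ with exit $v$, and let $u\in h(Z')$. The dealer has the same set $J$ of outputs at all worlds of $h(Z')$. Let $J'$ be its set of outputs at $v$, and choose $g$ and $y'$ as above. For $z\in Z'$, let $z^0$ be its ancestor in $Z$. Then $z\mapsto(h(z),g(z^0))$ is a gate with exit $(v,y')$. Its image contains a successor of $u$. Since $Z$ and $\Lambda$ are both step-connected, every other successor of $u$ is joined to this one by steps.

A step that changes the state of $D$ or $E$ is itself a gate, with $h$ constant, and so is covered by this argument. A step that changes the state of $A$, $B$, or $C$ does not change the dealer's input, and we use the same output at both worlds. This proves the claim.

In the initial structure, the world in which all bits are 0 is joined by steps to the world in which all bits are 1. So at every time, some descendant of the first is related by $\lto$ to a descendant of the second. Under a correct consensus protocol, once all have decided, the worlds with decision 0 form a closed set. This set contains every descendant of the first world and none of the second, a contradiction.

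For $n>5$, add processors that send nothing and receive a copy of $C$'s output from the referee. They can decide on that output. Conversely, the decisions of the first five processors do not depend on the bits of the others, so a protocol for all $n$ gives one for these five.\hfill\rule{4pt}{7pt}

\end{document}
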